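# The Price of the Eigengap in Simultaneous Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Power iteration converges much faster on orthogonal tensors than on matrices, but known ways of steering it to the heaviest components pay heavily for small eigengaps. We determine, up to polylogarithmic factors, how many tensor–vector products are needed to find the top $k$ components of a $d\times d\times d$ tensor with relative gap $\gamma$. For orthogonal symmetric tensors the answer is $k+\min\{\gamma^{-2},\sqrt d\}$. For tensors whose factor matrices are merely well conditioned it is $k+\min\{\gamma^{-2},d\}$, with no whitening matrix and only logarithmic dependence on the spread of the weights. The lower bounds hold for all adaptive randomized algorithms. Since the answer for matrices is $k/\sqrt\gamma$, one component of a tensor is polynomially harder to find than one eigenvector of a matrix, while many components are easier.

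## 1. Introduction

Decomposing a tensor into rank-one terms is a basic step in the method of moments and in signal processing. Large tensors are usually accessed through *contractions* $T(I,x,y)$, which play the role of matrix–vector products. Often only the few heaviest terms are wanted.

For orthogonal tensors, the power method converges doubly exponentially, but a random start gives little control over which component it finds (Anandkumar et al., 2014a). Wang & Lu (2017) asked whether one can keep this speed and still find the top $k$ components simultaneously, as subspace iteration does for matrices. Their algorithm first averages $\mathcal O(\gamma^{-2}\log d)$ random contractions, and then runs $\mathcal O(\gamma^{-1}\log d)$ matrix iterations on $k$ vectors. They left the dependence on the gap $\gamma$ as a drawback. Their treatment of nonorthogonal tensors also needs a second moment matrix as input.

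This leaves the comparison with matrices unsettled. Is the cost of the gap real? Does it multiply $k$? How much does orthogonality matter?

**Our Results.** We answer all three questions. In the table, $\tilde\Theta$ hides powers of $\log(d/(\gamma\varepsilon\sigma))$, where $\varepsilon$ is the accuracy and $\sigma$ is the ratio of the smallest weight to the largest.

| Input | Products needed for the top $k$ |
|---|---|
| Symmetric matrix, large $d$ (known) | $\tilde\Theta(k/\sqrt\gamma)$ |
| Orthogonal symmetric tensor (Theorems 1, 2) | $\tilde\Theta(k+\min\{\gamma^{-2},\sqrt d\})$ |
| Tensor with well-conditioned factors (Theorems 3, 4) | $\tilde\Theta(k+\min\{\gamma^{-2},d\})$ |

First, the cost of the gap is real. For $\gamma\ge d^{-1/5}$, every algorithm needs $\Omega(\gamma^{-2}\log d)$ contractions to find the top eigenvector of an orthogonal tensor. So the averaging step of Wang & Lu is optimal up to a constant, and no tensor analogue of Lanczos acceleration exists.

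Second, this cost is paid only once. Each further component takes polylogarithmically many contractions, so tensors overtake matrices once $k$ exceeds about $\gamma^{-3/2}$. Only the gap between the $k$-th and $(k+1)$-st weights matters.

Third, orthogonality matters only for very small gaps. All $d$ weights of an orthogonal symmetric tensor are determined by $2\sqrt{2d}$ contractions, while slight nonorthogonality raises the cost of finding just the largest to nearly $d$.

Our algorithms use polylogarithmically many rounds. At the same cost they find the $k$ lightest components, or the $k$ whose weights are nearest to a given value. For matrices, estimating the smallest eigenvalue to a small relative error can take $\Omega(d)$ products (Braverman et al., 2020).

The upper bounds assume exact contractions and real arithmetic, and we make no claim for them under noise. Their polylogarithmic factors are large. The dependence on the condition number of the factors is polynomial, and we have not optimized it.

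**Related Works.** The matrix row of the table is due to Musco & Musco (2015) and Simchowitz et al. (2018). See Dereziński et al. (2026) for recent bounds of this kind. We know of no earlier lower bound in terms of the gap for decomposable tensors.

The bound of Wang & Lu uses the smallest of $k$ consecutive gaps, so it is at least quadratic in $k$ when the top weights are comparable. Huang et al. (2018) replace the averaging by an exact trace, which costs $d$ contractions. Guarantees for nonorthogonal iterative methods assume incoherence and leave a residual error (Anandkumar et al., 2014b; Sharan & Valiant, 2017). Jennrich's algorithm avoids both restrictions (Leurgans et al., 1993; Koiran & Saha, 2024), but it forms whole slices, so its cost grows with the rank.

We borrow several ideas:

- Orthogonal tensors are multiplication tables of algebras (Boralevi et al., 2017). Adjoint algebras play that role without orthogonality (see Garg et al., 2020).
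- Our $\sqrt d$ bound uses baby-step giant-step power projection (Shoup, 1999) and Prony's method.
- Our weight estimates follow Wang & Lu and Bekas et al. (2007).
- Halving a regularization parameter in stages is used by Kapralov et al. (2014).
- Our lower bounds end with an averaging argument from adaptive sensing (Arias-Castro et al., 2013).

**Organization of the paper.** Section 2 defines the problem. Section 3 gives the algorithm for orthogonal tensors, and Section 4 gives the matching lower bound. Section 5 treats nonorthogonal tensors. All proofs are in the appendix.

## 2. Preliminaries

A *contraction* is one of the vectors $T(I,x,y)$, $T(x,I,y)$, $T(x,y,I)$, for $x,y\in\mathbb R^d$ chosen by the algorithm. A *round* is a batch of contractions chosen together. Other computation is free. Products and functions of vectors in $\mathbb R^r$ are taken entrywise.

**The tensor decomposition problem.** Let
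$$T=\sum_{j\in[r]}\lambda_j\, a_j\otimes b_j\otimes c_j,\qquad 1\ge\lambda_1\ge\dots\ge\lambda_r\ge\sigma,$$
with unit vectors $a_j,b_j,c_j\in\mathbb R^d$ and unknown $r\le d$. Let $A,B,C$ be the factor matrices and $\Lambda=\mathrm{diag}(\lambda)$. We call $T$ *$\kappa$-conditioned* if all $r$ singular values of $A$, $B$ and $C$ lie in $[1/\kappa,\kappa]$. It is *orthogonal and symmetric* if $a_j=b_j=c_j=u_j$ are orthonormal.

We are given $\kappa$, $\sigma$, $k\le r$, $\gamma\le 1/100$, $\varepsilon\le1/10$ and a target $\tau\in[\sigma,1]$. We must return the terms indexed by a set $S$ of size $k$ such that
$$|\log(\lambda_i/\tau)|\le|\log(\lambda_j/\tau)|+\gamma\qquad\text{for all } i\in S,\ j\notin S. \tag{1}$$
Term $i$ must be returned as a rank-one tensor with Frobenius error at most $\varepsilon\lambda_i$. The *top-$k$ problem* is the case $\tau=1$. There, (1) forces $S=[k]$ whenever $\lambda_{k+1}<e^{-\gamma}\lambda_k$.

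Let $K$ be the least integer exceeding $\kappa$, $\log_2(d/(\sigma\gamma\varepsilon))$ and a large absolute constant. In the upper bounds, "with high probability" means with failure probability $e^{-\Omega(K^2)}$. This permits union bounds over $e^{\mathcal O(K)}$ events.

**Power Method: What a Contraction Reveals.** Let $T$ be orthogonal and symmetric. Say that $x\in\mathbb R^d$ *stores* the hidden vector $p(x)=(\lambda_j\,u_j^\top x)_{j\in[r]}$. Then
$$p(T(I,x,y))=p(x)\,p(y),\qquad x^\top y=\sum_j\lambda_j^{-2}\,p_j(x)\,p_j(y), \tag{2}$$
where the second identity needs $x$ or $y$ to lie in the span of the $u_j$.

The weights are absent from the first identity. A contraction performs one multiplication on all components at once, and is blind to their weights. Weights enter only through the variance of a random starting vector and through inner products. These two channels give the terms $\gamma^{-2}$ and $\sqrt d$, in both the upper and the lower bound.

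## 3. Orthogonal and Symmetric Tensors of Order Three

**Algorithm 1** Simultaneous selection

> **Initialization Phase:** Store an estimate of $(\lambda_j^2)_j$ using $\mathcal O(\gamma^{-2}\log d)$ random contractions. If $\sqrt d$ is smaller, compute all the weights from moments instead.
>
> **Selection Phase:** Use entrywise arithmetic to build the indicator vectors of the $k$ wanted components.
>
> **Output:** The components, read off from their indicators.

**Theorem 1.** *For orthogonal and symmetric tensors, Algorithm 1 solves the problem with probability at least $0.9$, in $K^{\mathcal O(1)}$ rounds. Its number of contractions is*
$$\mathcal O\big(\min\{\gamma^{-2}\log d,\ \sqrt d\}\big)+k\,K^{\mathcal O(1)}.$$

### 3.1. Selection by Entrywise Arithmetic

We state the selection step abstractly so that Section 5 can reuse it. A *storage scheme* represents hidden vectors $f\in\mathbb R^r$ by a linear map that distorts norms by at most $e^{\mathcal O(K)}$. It must support the following operations to any accuracy $\exp(-K^{\mathcal O(1)})$, each with $K^{\mathcal O(1)}$ contractions:

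- **(i)** store the all-ones vector, and multiply two stored vectors;
- **(ii)** store a fresh centered Gaussian vector with covariance between $e^{-\mathcal O(K)}I$ and $e^{\mathcal O(K)}I$;
- **(iii)** given a stored $\chi\in\{0,1\}^r$, decide whether $\chi=0$, and output the $j$-th term of $T$ if $\chi=e_j$.

**Lemma 1.** *(a) Using only (i), one can compute $|f|^{-1/2}$, $1/f$ and $\mathrm{sign}(f)$ with $K^{\mathcal O(1)}$ contractions, provided that $|\log|f_j||\le K^{\mathcal O(1)}$ for all $j$.*

*(b) Given a stored $s$ with $|\log(s_j/\lambda_j^2)|\le\gamma/2$ for all $j$, the problem can be solved with high probability with $kK^{\mathcal O(1)}$ further contractions in $K^{\mathcal O(1)}$ rounds.*

We prove this in Appendix A.1. The vector $\sum_j\lambda_ju_j$, which Wang & Lu estimate in their initialization, stores exactly $(\lambda_j^2)_j$. Thus the whole polynomial cost of the gap is the cost of estimating that one vector.

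### 3.2. Initialization Procedure

For large gaps we use the average of Wang & Lu. For small gaps we use the fact that $m$ vectors have about $m^2$ inner products.

**Lemma 2.** *For a standard Gaussian $x$, at most $2\sqrt{2d}$ contractions in $\mathcal O(\log d)$ rounds almost surely determine all pairs $(\lambda_j,p_j(x))$.*

Appendix A.2 proves this lemma and Theorem 1.

## 4. A Lower Bound for Orthogonal Tensors

**Theorem 2.** *There are constants $c,C>0$ such that the following holds for large $d$. Suppose an algorithm makes $q$ contractions and solves the top-$k$ problem, with $\sigma=1/5$ and $\varepsilon=1/10$. Suppose it succeeds with probability at least $1/2$ on every orthogonal and symmetric tensor with $\lambda_{k+1}<e^{-\gamma}\lambda_k$. Then*
$$q\ge k/6\qquad\text{and}\qquad q^2\exp(C\gamma^2q)\ge c\,d/\log d.$$
*In particular, $q=\Omega(k+\min\{\gamma^{-2},\sqrt{d/\log d}\})$. If $\gamma\ge d^{-1/5}$, then $q=\Omega(\gamma^{-2}\log d)$.*

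The first step shows that the two channels in (2) are the only ones.

**Lemma 3.** *Let $r=d$, let $U=[u_1,\dots,u_d]$ be Haar distributed given $\lambda$, and put $w_j=\lambda_j^{-2}$. An algorithm that makes $q$ contractions and outputs a vector $\hat u$ can be simulated exactly from:*

- *$2q+1$ independent samples of $\mathcal N(0,\Lambda^2)$, and*
- *$(3q+1)^2$ adaptive linear measurements of $w$.*

*The simulation also produces $p(\hat u)$.*

The measurements are exact, so they would expose one unusual weight among equal ones. We therefore hide the large weight among random weights. Their distribution is chosen so that $w$ is nearly Gaussian after conditioning on the samples. The proofs are in Appendix B.

## 5. Nonorthogonal Tensors

We now drop both orthogonality and symmetry. No second moment matrix is given.

**Theorem 3.** *For $\kappa$-conditioned tensors, the problem can be solved with probability at least $0.9$ using $(k+\min\{\gamma^{-2},d\})\,K^{\mathcal O(1)}$ contractions in $K^{\mathcal O(1)}$ rounds.*

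**Theorem 4.** *If the guarantee in Theorem 2 is required for all symmetric $1.1$-conditioned tensors with the same gap, then $q=\Omega(k+\min\{\gamma^{-2},d/\log d\})$.*

To prove Theorem 3 we build a storage scheme. The obstacle is that multiplication now requires solving linear systems in slices of $T$. A random slice has condition number of order at least $\lambda_1/\lambda_r$, and we can afford only the logarithm of this ratio.

### 5.1. Cancelling the Weights

A *probe* in the first mode is a matrix $X=[x_1,\dots,x_n]$. Its *profile* is the family $\xi_j=X^\top a_j\in\mathbb R^n$. Profiles in the other two modes are written $\eta_j$ and $\zeta_j$. A probe has *depth* $t$ if
$$K^{-2}\le\max\{\lambda_j,t\}\,\|\xi_j\|\le K^2\qquad\text{for all }j.$$
It is *flat* if $\lambda_j\|\xi_j\|=K^{\pm\mathcal O(1)}$ for all $j$. A flat probe cancels all the weights, so it acts as a preconditioner that can be stored explicitly.

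**Lemma 4.** *With high probability, $K^{\mathcal O(1)}$ contractions yield a flat probe with $K^{\mathcal O(1)}$ columns in each mode.*

The proof, in Appendix C.1, halves the depth repeatedly. Each halving passes Gaussian vectors through a cascade of filters, one for each scale of weights. A naive cascade could lose a power of $\kappa$ per scale, and hence a power of $1/\sigma$ overall. We avoid this by using the earlier probes to build filters whose response falls off quadratically in the weight.

### 5.2. Arithmetic and Weight Estimation

**Lemma 5.** *Given flat probes, $K^{\mathcal O(1)}$ contractions yield, with high probability, flat probes $x^*,y^*,z^*$ with a single column each, together with a storage scheme.*

In particular, $T(x^*,I,I)$ is well conditioned on its range, however widely the weights vary.

**Lemma 6.** *In this scheme, $\gamma^{-2}K^{\mathcal O(1)}$ contractions in $K^{\mathcal O(1)}$ rounds store, with high probability, a vector $s$ as required by Lemma 1(b).*

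Appendix C.2 proves these lemmas and Theorem 3. Appendix C.3 proves Theorem 4.

## A. Proofs in Section 3

We describe operations on stored vectors as if they were exact. To justify this, note that each procedure is a circuit of depth $K^{\mathcal O(1)}$ with linear and bilinear gates. The norms of the gates and all intermediate values are at most $\exp(K^{\mathcal O(1)})$. An error $\delta$ at every gate therefore changes the output by at most $\exp(K^{\mathcal O(1)})\delta$.

Iterative subroutines are composed only to constant depth. We fix their accuracies from last to first, and then take $\delta=\exp(-K^{\mathcal O(1)})$ small enough. The zero tests (iii) in our schemes have margin $e^{-\mathcal O(K)}$.

### A.1. Proof of Lemma 1

(a) Suppose $0<f_j\le R^2$. Start from $y=1/R$ and iterate $y\leftarrow y(3-fy^2)/2$. Each entry of $t=y\sqrt f$ follows the map $t\mapsto t(3-t^2)/2$. It grows by a factor of at least $11/8$ while $t\le1/2$, and then converges quadratically to $1$. So $K^{\mathcal O(1)}$ steps give $f^{-1/2}$. Applying this to $f^2$ gives $1/|f|$, from which the three functions follow.

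(b) Draw $g$ by (ii) and store
$$D=s/\tau^2+\tau^2/s+2^{-K^2}g.$$
Let $\Delta=2^{-K^3}$. By Gaussian tail and density bounds, the following hold with high probability:

- every $|2^{-K^2}g_j|$ is at most $\gamma^2/200$;
- the $D_j$ lie in $(0,2^{K^2})$ and are more than $\Delta$ apart;
- every $D_j$ is at distance at least $2^{-K^2}\Delta$ from $\Delta\mathbb Z$.

For an interval with endpoints in $\Delta\mathbb Z\cap[0,2^{K^2}]$, two sign computations give the indicator of the indices $j$ with $D_j$ in that interval. Operation (iii) then tests whether there are any.

Start with $[0,2^{K^2}]$. In each step, bisect all current intervals and keep the $k$ lowest nonempty halves. The $k$ smallest entries of $D$ always remain covered. After $K^2+K^3$ steps, each interval holds one entry, and (iii) outputs the corresponding terms. Each step makes at most $2k$ tests in parallel.

It remains to check (1). Put $t_j=|\log(s_j/\tau^2)|$. If $D_i<D_j$, then $2\cosh t_i\le2\cosh t_j+\gamma^2/100$. Since $2\cosh(t+u)-2\cosh t\ge u^2$ for $t,u\ge0$, this gives $t_i\le t_j+\gamma/10$. Finally, $t_j/2$ is within $\gamma/4$ of $|\log(\lambda_j/\tau)|$. ∎

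### A.2. Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Write $p=p(x)$. Put $x^{(1)}=x$ and $x^{(a+b)}=T(I,x^{(a)},x^{(b)})$, so that $x^{(t)}$ stores $p^t$. Let $m=\lceil\sqrt{2d}\rceil$. Compute $x^{(a)}$ and $x^{(bm)}$ for all $a,b\in[m]$. This takes $2m-2$ contractions, arranged by doubling into $\mathcal O(\log d)$ rounds.

By (2), the inner products of these vectors give
$$\sum_j\lambda_j^{-2}p_j^{\,t}\qquad\text{for }t=m+1,\dots,m^2+m.$$
These are at least $2d$ consecutive moments. The nodes $p_j$ are almost surely distinct and nonzero. By Prony's method, $2d$ consecutive moments determine at most $d$ such nodes and their coefficients. ∎

*Proof of Theorem 1.* We check that (2) gives a storage scheme. A part of a vector orthogonal to all the $u_j$ is removed by any contraction, so we ignore it.

Multiplication is one contraction. A standard Gaussian $x$ stores a Gaussian vector $p$ with covariance $\Lambda^2$, which gives (ii). With high probability, $f=p^2/K^2$ has entries in $[e^{-\mathcal O(K^2)},1]$. Iterating $f\leftarrow2f-f^2$ squares $1-f$, so it gives the all-ones vector. Finally, $\chi$ is stored by $\sum_j\chi_ju_j/\lambda_j$, which gives (iii).

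For independent Gaussian $x_1,\dots,x_L$, the vector $\frac1L\sum_lT(I,x_l,x_l)$ stores $s$, where $Ls_j/\lambda_j^2$ is chi-squared with $L$ degrees of freedom. For some $L=\mathcal O(\gamma^{-2}\log d)$, it meets the hypothesis of Lemma 1(b) with probability $0.99$.

Alternatively, apply Lemma 2 and choose $S$ from the weights. With high probability, the $p_j$ are more than $3\cdot2^{-K^2}$ apart. For each $j\in S$, apply Lemma 1(a) to the stored vector $p$ to compute the indicator of the interval $p_j\pm2^{-K^2}$. This indicator is $e_j$, and we finish with (iii). ∎

## B. Proofs in Section 4

### B.1. Proof of Lemma 3

Given $w$, the map $p:x\mapsto\Lambda U^\top x$ is a uniformly random isometry from Euclidean $\mathbb R^d$ onto $\mathbb R^d$ with the inner product $\langle f,g\rangle_w=\sum_jw_jf_jg_j$. Note that $\langle f,g\rangle_w$ is one linear measurement of $w$, and that $\mathcal N(0,\Lambda^2)$ is the standard Gaussian for this inner product.

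We reveal $p$ lazily. The simulator keeps an orthonormal basis of a subspace $\mathcal S$, together with its image. By rotation invariance, the restriction of $p$ to $\mathcal S^\perp$ stays uniform among isometries onto the $w$-orthogonal complement of $p(\mathcal S)$.

Consider a query $(x,y)$. If $x\notin\mathcal S$, extend the basis by the normalized part of $x$ orthogonal to $\mathcal S$. Sample its image by applying Gram–Schmidt in $\langle\cdot,\cdot\rangle_w$ to a fresh sample. Do the same for $y$.

The image of the answer is $p(x)p(y)$, which is now known. Apply Gram–Schmidt to it. If a nonzero residual remains, the preimage of the normalized residual is a uniform unit vector in $\mathcal S^\perp$, which the simulator draws itself. This determines the answer.

At the end, treat $\hat u$ like a query vector. In total, at most $2q+1$ samples are used. At most $3q+1$ vectors are orthogonalized, each with at most $3q+1$ measurements. ∎

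### B.2. Proof of Theorem 2

A returned term with relative error $1/10$ gives a unit vector $\hat u$ with $|\hat u^\top u_j|\ge0.99$.

**The bound $q\ge k/6$.** Take $U$ Haar, with $k$ weights equal to $1$ and the others equal to $1/2$. Suppose $q<k/6$, and condition on everything revealed in B.1 after the $q$ queries. Then $\dim\mathcal S\le3q<d/2$. The part of each $u_j$ in $\mathcal S^\perp$ has a uniformly random direction. So with probability $1-o(1)$, all outputs and all $j$ satisfy $|\hat u^\top u_j|\le\|P_{\mathcal S}u_j\|+o(1)$. Success then implies $3q\ge\sum_j\|P_{\mathcal S}u_j\|^2\ge k/2$, a contradiction.

**Reduction to $k=1$.** For $k>d/2$, the second bound follows from the first. Otherwise, scale a hard instance for $k=1$ in dimension $d-k+1$ by $1/4$. Add $k-1$ known components of weight $1$ in the remaining dimensions. It therefore suffices to treat $k=1$, with all weights in $[0.9,1.1]$.

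Put $n=2q+1$ and $M=(3q+1)^2$. We may assume $n\le\gamma^{-2}\log d$ and $M\le d$, since otherwise the claim is immediate.

**The instance.** Let $s^2=\gamma^2/(C_0\log d)$ for a large constant $C_0$. For a center $m$, define the density
$$\nu_m(w)\ \propto\ w^{-n/2}\exp\Big(\frac{nw}2-\frac{(w-m)^2}{2s^2}\Big)\,\mathbf 1\{|w-m|\le\gamma\}.$$
Under $P_0$, the $w_j$ are independent with density $\nu_1$. Under $P_i$, the density of $w_i$ is changed to $\nu_{1-6\gamma}$. Draw $i$ uniformly, draw $w$ from $P_i$, and take $U$ Haar.

Every $j\ne i$ has $\lambda_j/\lambda_i\le\sqrt{(1-5\gamma)/(1-\gamma)}<e^{-\gamma}$. A successful algorithm thus returns component $i$. In that case $i$ is the index of the largest entry of $|p(\hat u)|$. By Lemma 3, some procedure finds $i$ with probability at least $1/2$ from a $d\times n$ sample matrix $H$ and $M$ adaptive linear measurements. We fix its internal randomness.

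**Conditioning on the samples.** Let $R_j$ be the squared norm of row $j$ of $H$. The likelihood of that row is proportional to $w_j^{n/2}e^{-w_jR_j/2}$. So given $H$, the $w_j$ are independent. A coordinate with center $m$ has the law
$$\mathcal N\big(m-s^2(R_j-n)/2,\ s^2\big)\quad\text{restricted to }[m-\gamma,m+\gamma].$$

The variable $w_jR_j$ is chi-squared with $n$ degrees of freedom. Hence, with probability $1-o(1)$, every $j$ has
$$|R_j-n|=\mathcal O\big(n\gamma+\sqrt{n\log d}+\log d\big)=\mathcal O(\gamma^{-1}\log d).$$
For large $C_0$, each Gaussian mean is then within $\gamma/2$ of its center. Removing all the restrictions changes the conditional law by at most $2d\,e^{-\gamma^2/(8s^2)}=o(1)$ in total variation.

Define $\mu_j=1-s^2(R_j-n)/2$. Given $H$, let $G_0$ and $G_i$ be the laws of the measurement transcript when $w\sim\mathcal N(\mu,s^2I)$ and $w\sim\mathcal N(\mu-6\gamma e_i,s^2I)$, respectively. The procedure is extended arbitrarily to transcripts that it could not otherwise see. Let $\pi_i(H)$ be the probability under $G_i$ that it outputs $i$. We have shown that
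$$\tfrac12-o(1)\le\frac1d\sum_i\mathbb E_{H\sim P_i}\,\pi_i(H). \tag{3}$$

**The measurements.** We may take the measurement vectors $v_1,\dots,v_M$ to be orthonormal. Given the past, each answer is then Gaussian with variance $s^2$. The chain rule gives
$$\sum_i\mathrm{KL}(G_0\|G_i)=\frac{(6\gamma)^2}{2s^2}\,\mathbb E_{G_0}\sum_{t}\sum_iv_{t,i}^2=18C_0M\log d.$$
By Pinsker's inequality, $\pi_i\le G_0(\text{output}=i)+\sqrt{\mathrm{KL}(G_0\|G_i)/2}$. Therefore, for every $H$,
$$\sum_i\pi_i(H)^2\le2+18C_0M\log d. \tag{4}$$

**The samples.** Let $L_i(H)$ be the likelihood ratio of $H$ under $P_i$ and $P_0$. It depends only on row $i$. Let $\varphi_w$ be the density of $\mathcal N(0,1/w)$. For $w,w'\in[1-7\gamma,1+\gamma]$,
$$\int\frac{\varphi_{w'}^2}{\varphi_w}=\Big(1+\frac{(w'-w)^2}{w(2w'-w)}\Big)^{1/2}\le e^{50\gamma^2}.$$
The function $(a,b)\mapsto a^2/b$ is jointly convex, so mixing over $w$ and $w'$ gives $\mathbb E_{P_0}L_i^2\le e^{50n\gamma^2}$.

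Apply Cauchy–Schwarz to (3) and use (4):
$$\big(\tfrac12-o(1)\big)^2\le e^{50n\gamma^2}\cdot\frac{2+18C_0M\log d}{d}.$$
This is the second bound. The consequence for general $\gamma$ follows by considering whether $q\le\gamma^{-2}$. The one for $\gamma\ge d^{-1/5}$ follows by considering whether $q\le d^{0.45}$. ∎

## C. Proofs in Section 5

Contractions ignore vectors orthogonal to the column spaces of $A,B,C$. Every operator below respects these spaces and their complements. We therefore argue within the column spaces, where $A,B,C$ are invertible. The *coordinates* of a first-mode vector $x$ are the numbers $a_j^\top x$.

### C.1. Proof of Lemma 4

**Three rules.** Write $N\asymp N'$ if $K^{-\mathcal O(1)}N'\preceq N\preceq K^{\mathcal O(1)}N'$. In the first mode, say that $N$ has *primal weights* $f$ if $N\asymp A\,\mathrm{diag}(f)A^\top$. Say that $\Omega$ has *dual weights* $f$ if $A^\top\Omega A\asymp\mathrm{diag}(f)$. The following rules hold with the modes in any order.

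1. The identity has primal and dual weights $1$. Adding operators adds their weights.
2. If $N$ has primal weights $f$, with entries $K^{\pm\mathcal O(1)}$, then some polynomial in $N$ of degree $K^{\mathcal O(1)}$ has dual weights $1/f$. Indeed, a truncated Neumann series is within a factor $2$ of $N^{-1}$.
3. Let $\Omega$ have dual weights $f$ in the third mode, and let $Y$ be a second-mode probe. Then $\sum_lT(I,y_l,I)\,\Omega\,T(I,y_l,I)^\top$ has primal weights $\lambda_j^2\|\eta_j\|^2f_j$. This follows from $T(I,y,I)=A\Lambda\,\mathrm{diag}(B^\top y)C^\top$.

For a probe of depth $t$, the weights in rule 3 may be taken to be $\min\{1,\lambda_j/t\}^2f_j$. The range of $f$ affects the cost of these rules, but not the exponents hidden in $\asymp$.

**The induction.** For $t=1,\frac12,\frac14,\dots$ and each mode, we sample a centered Gaussian vector whose $j$-th coordinate has variance $V_j$ satisfying
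$$V_j\le\frac{8\kappa^2}{\max\{\lambda_j,t\}^2}\ \text{ for all }j,\qquad V_j\ge\frac1{400\kappa^2t^2}\ \text{ if }\lambda_j\le2t. \tag{5}$$
We append $K^2$ independent samples, scaled by $1/K$, to the previous probe. With high probability, this block contributes between $V_j/2$ and $2V_j$ to $\|\xi_j\|^2$.

There are at most $K+2$ blocks. For each $j$, some block has a scale $t'$ with $t'\le\max\{\lambda_j,t\}\le2t'$. So (5) shows that the combined probe has depth $t$. We stop when $t\le\sigma$, at which point the probes are flat.

For $t=1$, standard Gaussians satisfy (5). Rescaling that probe gives probes of every depth above $1$. Now fix $t<1$ and assume that all dyadic depths of at least $2t$ are available in all modes. We construct the sampler in the first mode.

**The filters.** Let $\rho=K^{\mathcal O(1)}$ be a power of two, to be fixed below. Put
$$\beta_m=4t\rho^{4m},\qquad\theta_m=\rho\beta_m,\qquad\text{so that }\beta_{m+1}=\rho^3\theta_m.$$
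Let $M\le K+1$ be the first index with $\beta_M>1$. Fix $m<M$, and write $\alpha_j=\min\{1,\lambda_j/\beta_{m+1}\}$ and $\bar\alpha_j=\min\{1,\lambda_j/t\}$. Using probes of depths $\beta_{m+1}$ and $2t$, construct in turn:

- a second-mode operator with primal weights $\alpha^2+\rho^{-8}$, by rules 1 and 3;
- a third-mode operator with primal weights $1+\bar\alpha^2/(\alpha^2+\rho^{-8})$, by rules 2, 3 and 1;
- a first-mode operator $Q_m$, by rules 2 and 3 and scaling, with primal weights
$$q=\rho^{12}\,\frac{\alpha^2(\alpha^2+\rho^{-8})}{\alpha^2+\rho^{-8}+\bar\alpha^2}.$$

The denominator lies between $\bar\alpha^2$ and $3$. Also, $\alpha_j<\rho^{-4}$ when $\lambda_j<\beta_m$. Hence
$$\sqrt{q_j}\ge\tfrac12\min\{\lambda_j/\theta_m,\ \rho^3\}^2\ \text{ for all }j,\qquad\sqrt{q_j}\le\frac{2\max\{\lambda_j,t\}}{\rho\,\theta_m}\ \text{ if }\lambda_j<\beta_m. \tag{6}$$

Let $F_m=(I-Q_m/n)^n$, for an integer $n=K^{\mathcal O(1)}$ with $n\ge\|Q_m\|$. Scalar inequalities give
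$$0\preceq F_m\preceq I,\qquad\|Q_m^{1/2}F_m\|\le1,\qquad\|(I-F_m)x\|\le\|Q_m^{1/2}x\|. \tag{7}$$
Put $\Theta=F_{M-1}\cdots F_0$. Applying $\Theta$ or $\Theta^\top$ takes $K^{\mathcal O(1)}$ contractions.

**Analysis of the cascade.** Define the norm $E$ by
$$E(x)^2=\sum_j\max\{\lambda_j,t\}^2(a_j^\top x)^2.$$
Let $x_0=x$ and $x_{m+1}=F_mx_m$. Split $x_m=x_m^<+x_m^\ge$, where $x_m^<$ keeps the coordinates with $\lambda_j<\beta_m$. Put
$$\ell_m=E(x_m^<),\qquad h_m=\theta_m\|A^\top x_m^\ge\|.$$

We have $x_{m+1}=x_m^<+v$, where $v=(F_m-I)x_m^<+F_mx_m^\ge$. By (7), both $\|v\|$ and $\|Q_m^{1/2}v\|$ are at most $\|Q_m^{1/2}x_m^<\|+\|x_m^\ge\|$. The upper bound in (6) now gives
$$\Big(\sum_j(1+q_j)(a_j^\top v)^2\Big)^{1/2}\le K^{\mathcal O(1)}\,\frac{\ell_m/\rho+h_m}{\theta_m}.$$

Next use the lower bound in (6). If $\lambda_j<\beta_{m+1}$, then $\max\{\lambda_j,t\}/\theta_m\le1+2\sqrt{q_j}$. Otherwise, $\sqrt{q_j}\ge\rho^6/2$. Since $\theta_{m+1}=\rho^4\theta_m$, we obtain
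$$E(x_{m+1}^<-x_m^<)\le K^c\Big(\frac{\ell_m}\rho+h_m\Big),\qquad h_{m+1}\le\frac{K^c}{\rho^2}\Big(\frac{\ell_m}\rho+h_m\Big). \tag{8}$$
Here $c$ is an absolute constant, independent of $\rho$ and $t$.

Choose $\rho\ge K^{c+2}$ and put $E_0=\ell_0+\rho h_0$. By induction, (8) gives $\ell_m\le2E_0$ and $h_m\le E_0/\rho$. Indeed, under these bounds the increments in (8) sum to at most $3MK^cE_0/\rho\le E_0/2$. Since $x_M=x_M^<$, we conclude that
$$E(\Theta x-x_0^<)\le E_0/2. \tag{9}$$

We use (9) in two ways. First, every $x$ satisfies $E(\Theta x)\le K^{\mathcal O(1)}t\|x\|$.

Second, suppose $\lambda_j\le2t$, and let $a^j$ be the vector with coordinates $e_j$. For $x=a^j$ we have $h_0=0$ and $E_0=\max\{\lambda_j,t\}$. Hence
$$a_j^\top\Theta a^j\ge\tfrac12,\qquad E(\Theta a^j)\le3t,\qquad\|a^j\|\le\kappa. \tag{10}$$

**Restoring the constants.** The exponents in the cascade must not feed into the next stage. Apply rule 3 with $\Omega=I$ and the standard Gaussian probe, and add $t^2I$. This gives an operator $H$ with
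$$E(x)^2/(4\kappa^2)\le x^\top Hx\le5\kappa^2E(x)^2.$$
The operator $N=\Theta^\top H\Theta+t^2I$ has spectrum in $[t^2,K^{\mathcal O(1)}t^2]$. A truncated binomial series gives a polynomial $P$ in $N$, of degree $K^{\mathcal O(1)}$, with $\frac12N^{-1}\preceq P^2\preceq2N^{-1}$.

Our sample is $\Theta Pg$, for a standard Gaussian $g$. Its variance $V_j$ is within a factor $2$ of
$$\max_{x\neq0}\ \frac{(a_j^\top\Theta x)^2}{x^\top Nx}.$$
This maximum is at most $4\kappa^2/\max\{\lambda_j,t\}^2$. If $\lambda_j\le2t$, then (10) shows that it is at least $1/(184\kappa^2t^2)$. This proves (5). ∎

### C.2. Proofs of Lemmas 5 and 6 and Theorem 3

Suppose a linear map has nonzero singular values $K^{\pm\mathcal O(1)}$. Gradient descent then computes least squares solutions, and projections onto the kernel, to relative error $\delta$ in $K^{\mathcal O(1)}\log(1/\delta)$ steps. Each map below, and its transpose, can be applied with $K^{\mathcal O(1)}$ contractions.

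*Proof of Lemma 5.* For $f\in\mathbb R^r$ and a vector $x$ in any mode, let $f\cdot x$ be the vector whose $j$-th coordinate is $f_j$ times that of $x$. Let $X,Y$ be flat probes with $n$ columns. We store $f$ as $f\cdot X$, so $X$ itself stores the all-ones vector.

**Multiplication.** For any $y$, the vector $y'=f\cdot y$ is the solution of
$$T(x_l,y',I)=T(f\cdot x_l,y,I),\qquad l\in[n].$$
By rule 3 and flatness, this system has singular values $K^{\pm\mathcal O(1)}$. So we can compute $f\cdot Y$. Exchanging modes, we can then compute $f\cdot x$ and $f\cdot z$ for any $x$ and $z$. Applying $f$ to the columns of $g\cdot X$ gives operation (i).

**Reduction to one column.** Consider first-mode unknowns $x_{ll'}=x_{l'l}$ and second-mode unknowns $y_{lm}$, subject to
$$T(x_{ll'},y_m,I)=T(x_{l'},y_{lm},I),\qquad l,l',m\in[n]. \tag{11}$$
After the changes of basis $A,B,C$, this splits into one system for each $j$. The unknowns are the symmetric matrix $P_{ll'}=a_j^\top x_{ll'}$ and the matrix $N_{lm}=b_j^\top y_{lm}$. The residuals are $\lambda_j(P_{ll'}\eta_{jm}-\xi_{jl'}N_{lm})$.

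Rotate the indices so that $\lambda_j\xi_j=ue_1$ and $\lambda_j\eta_j=ve_1$, where $u,v=K^{\pm\mathcal O(1)}$. The residuals that are not identically zero become
$$vP_{ll'}\ \ (l'\ne1),\qquad-uN_{lm}\ \ (m\ne1),\qquad vP_{l1}-uN_{l1}.$$
Since $P$ is symmetric, they control every unknown except $P_{11}$ and $N_{11}$, up to a factor $K^{\mathcal O(1)}$. They also control the distance of $(P_{11},N_{11})$ from the line through $(u,v)$. So the nonzero singular values of (11) are $K^{\pm\mathcal O(1)}$. Its solutions are
$$P=\phi_j\,\xi_j\xi_j^\top,\qquad N=\phi_j\,\xi_j\eta_j^\top,\qquad\phi\in\mathbb R^r.$$

Project a standard Gaussian onto this kernel. The resulting $\phi$ is Gaussian, with covariance between $e^{-\mathcal O(K)}I$ and $e^{\mathcal O(K)}I$. With high probability, $|\log|\phi_j||\le K^2$ for all $j$.

For each $l$, the probe $(x_{ll'})_{l'}$ stores $f_l=(\phi_j\xi_{jl})_j$. By Lemma 1(a), we can compute
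$$x^*=\sum_l\frac{f_l}{\sqrt{f_1^2+\dots+f_n^2}}\cdot x_l.$$
Its $j$-th coordinate is $\pm\|\xi_j\|$, so $x^*$ is flat. Obtain $y^*$ and $z^*$ in the same way. From now on use these probes, and let $\xi_j,\eta_j,\zeta_j$ denote their scalar coordinates.

**The other operations.** Every first-mode vector $x$ now stores $(a_j^\top x/\xi_j)_j$. A Gaussian $x$ therefore gives (ii).

For (iii), the vector $T(\chi\cdot x^*,y^*,I)=\sum_j\chi_j\lambda_j\xi_j\eta_jc_j$ has norm at least $K^{-\mathcal O(1)}$ unless $\chi=0$. If $\chi=e_j$, contractions in the three modes give
$$\lambda_j\eta_j\zeta_j\,a_j,\qquad\lambda_j\xi_j\zeta_j\,b_j,\qquad\lambda_j\xi_j\eta_j\,c_j.$$
Their tensor product, divided by $T(e_j\cdot x^*,y^*,z^*)^2=(\lambda_j\xi_j\eta_j\zeta_j)^2$, is the $j$-th term. ∎

*Proof of Lemma 6.* A standard Gaussian $x$ stores $f_j=a_j^\top x/\xi_j$, and $\mathbb Ef_j^2=\xi_j^{-2}$. The same construction in the other modes gives random stored vectors whose squares have means $\eta_j^{-2}$ and $\zeta_j^{-2}$.

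Next, solve $T(I,y,z^*)=x$ in the least squares sense. The solution is $f'\cdot y^*$, where $f'_j=(A^+x)_j/(\lambda_j\eta_j\zeta_j)$. Since $\mathbb E[(A^+x)_j\,a_j^\top x]=(A^+A)_{jj}=1$,
$$\mathbb Ef_jf_j'=(\lambda_j\xi_j\eta_j\zeta_j)^{-1}.$$

Divided by its mean, each of these four random variables is a product of two Gaussians with standard deviations $1$ and at most $\kappa$. Average $\lceil K^4/\gamma^2\rceil$ independent copies of each, in parallel, to get $v_1,v_2,v_3,v_4$. By Bernstein's inequality, all entries have relative error at most $\gamma/20$ with high probability. Then $s=v_1v_2v_3/v_4^2$ satisfies $|\log(s_j/\lambda_j^2)|\le\gamma/2$. ∎

*Proof of Theorem 3.* Lemmas 4, 5, 6 and 1(b) together use $(k+\gamma^{-2})K^{\mathcal O(1)}$ contractions. If $\gamma^{-2}>d$, run them instead with gap parameter $1/100$ and accuracy $\min\{\varepsilon,\gamma/10\}$, keeping every nonempty interval in the search. This returns all $r$ terms with $dK^{\mathcal O(1)}$ contractions. Then choose $S$ from the norms of the returned terms. ∎

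### C.3. Proof of Theorem 4

The bound $\Omega(k)$ and the reduction to $k=1$ are as in B.2. Let $\gamma'=\max\{\gamma,C_1\sqrt{\log d/d}\}$ for a large constant $C_1$. Draw $i$ uniformly, let $G$ have independent standard Gaussian entries, and put
$$W=I+\frac{G}{100\sqrt d}+\gamma'e_ie_i^\top,\qquad T=\sum_j(We_j)^{\otimes3}.$$

With probability $1-o(1)$ we have $\|W-I\|\le0.031$, so $T$ is $1.1$-conditioned with weights in $[0.9,1.1]$. Also with probability $1-o(1)$,
$$\|We_j\|^2=1+10^{-4}+(2\gamma'+\gamma'^2)\,\mathbf 1\{j=i\}\pm\mathcal O\big(\sqrt{\log d/d}\big)\quad\text{for all }j.$$
Component $i$ is then heavier than every other by a factor exceeding $e^\gamma$. A successful output reveals $i$ as the position of the largest entry, in absolute value, of its factor.

A contraction equals $W\big((W^\top x)(W^\top y)\big)$, with the inner product of vectors taken entrywise. So the algorithm can be simulated with $3q$ products with $W$ or $W^\top$. Let $\mathcal R$ and $\mathcal L$ be the spans of the right and left query vectors.

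These products are adaptive linear measurements of a Gaussian matrix with entry variance $s^2=10^{-4}/d$. The projection of $e_ie_i^\top$ onto the span of the measurements has squared norm at most $\|P_{\mathcal R}e_i\|^2+\|P_{\mathcal L}e_i\|^2$. Let $G_i$ be the law of the transcript, and let $G_0$ be its law without the planted entry. As in B.2, the chain rule gives
$$\frac1d\sum_i\mathrm{KL}(G_0\|G_i)\le\frac{\gamma'^2}{2s^2}\cdot\frac{3q}d=\mathcal O(q\gamma'^2).$$
By Pinsker's inequality, $i$ is found with probability at most $1/d+\mathcal O(\gamma'\sqrt q)$. Hence $q=\Omega(\gamma'^{-2})=\Omega(\min\{\gamma^{-2},d/\log d\})$. ∎
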